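# An Exponential Price for Separating Gradient Counts When Only the Sum Is Strongly Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $\frac1n\sum_{i=1}^nf_i+h$, where $f_i$ is $L_i$-smooth, $h$ is $L_h$-smooth, and only the whole objective is assumed to be $\lambda$-strongly convex. The best possible improvement of the known bounds for mini-batch stochastic gradient descent would charge each term only for its own smoothness. This means about $\sqrt{L_i/(n\lambda)}$ gradients of $f_i$ and $\sqrt{L_h/\lambda}$ gradients of $h$ to reduce the mean squared error by a factor of 100. We prove that these counts cannot be attained together. For every $n$ there are smoothness constants such that, in sufficiently high dimension, every randomized first-order algorithm that stays within a factor $2^n$ of the first counts exceeds the last by a factor $\Omega(1.05^n)$. Over all problems with condition number at most $\kappa$, the unavoidable overhead is $2^{\Theta(\min\{n,\sqrt{\log\kappa}\})}$, up to a factor $O(\sqrt n)$. If every term is convex, an overhead $O(\log\kappa)$ suffices.

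## 1. Introduction

Many learning problems have the form

$$\min_{x\in\mathbb R^d}\ \psi(x):=F(x)+h(x),\qquad F(x):=\frac1n\sum_{i=1}^nf_i(x).\tag{1.1}$$

Mini-batch stochastic gradient descent (SGD) samples the finite sum and differentiates $h$ exactly:

$$x_{k+1}=x_k-\eta\Big(\frac1B\sum_{j=1}^B\frac{\nabla f_{\xi_{k,j}}(x_k)}{np_{\xi_{k,j}}}+\nabla h(x_k)\Big),\qquad \mathbb P(\xi_{k,j}=i)=p_i.\tag{1.2}$$

Li, Xu and Xing [1] analyze (1.2) when $f_i$ is $L_i$-smooth, $h$ is $L_h$-smooth and $\psi$ is $\lambda$-strongly convex. No single term has to be convex. Put $L_F=\frac1n\sum_iL_i$ and $\kappa=(L_F+L_h)/\lambda$. Their bound contracts toward a neighborhood of the minimizer at a rate of order

$$\frac1{\kappa(1+s_F)},\qquad s_F=\frac{2}{B\lambda^2n}\sum_{i=1}^n\frac{L_i^2}{np_i}.$$

Thus $L_i$ and $L_h$ play different roles, and they ask whether such an analysis extends to other algorithms.

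In their bound, the smoothness of each term still affects the work spent on all the others. The strongest possible improvement would remove this coupling. Each term would be queried about as often as if it were the only unknown one [2, 3], namely

$$\omega_i:=\sqrt{\max\{1,L_i/(n\lambda)\}}\ \text{ times for }f_i,\qquad \omega_h:=\sqrt{\max\{1,L_h/\lambda\}}\ \text{ times for }h.\tag{1.3}$$

This leads to the following question.

*If only the sum is strongly convex, can any algorithm, stochastic or deterministic, come close to all the counts (1.3) at once?*

The answer determines how far a term-by-term analysis of (1.1) can go. It also matters for modeling, since it shows whether splitting an objective into many separately evaluated pieces has a cost of its own.

Earlier work falls into two categories. The first assumes that every term is convex. Gradient sliding separates the counts for two terms [4, 5]. Kovalev and Borodich [6] treat $n$ terms, with a factor $6^n$. Randomized incremental methods [7, 8] attain the sum of the counts (1.3) up to logarithms. Woodworth and Srebro [9] show that deterministic methods can lose a factor of order $\sqrt n$.

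The second category allows nonconvex terms. For a common smoothness constant, Katyusha X [10] loses a factor $n^{1/4}$, up to logarithms. Zhou and Gu [11] prove that this is necessary for linear-span methods under average smoothness. Recent lower bounds under individual smoothness for nonconvex and Polyak–Łojasiewicz sums appear in [12]. The closest work is that of Kovalev et al. [13], who attain both counts up to a constant for two terms, one of them nonconvex. Nesting their method multiplies this constant at every level. The losses forced by the lower bounds above are polynomial in $n$, so they leave open whether the exponential growth is an artifact of nesting.

In this paper we show that it is not. Our contributions are as follows.

- For every $n$ we give smoothness constants, with $\log\kappa=O(n^2)$, for which every randomized algorithm loses a factor $\Omega(1.05^n)$ in high dimension (Theorem 3.1). This holds even if every $f_i$ is convex, and it also holds if $h$ is convex.
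- We show that the worst-case loss is $2^{\Theta(\min\{n,\sqrt{\log\kappa}\})}$ up to a factor $O(\sqrt n)$ (Corollary 4.2). In particular, no bound polynomial in $n$ and $\log\kappa$ is possible. The matching upper bound nests the method of [13].
- For comparison, a standard sampling argument loses only $O(\log\kappa)$ when all terms are convex (Proposition 4.3). A single nonconvex term therefore causes the exponential loss.

Section 2 fixes the model and two tools. Section 3 proves the lower bound. Section 4 gives the upper bounds, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notations

The norm $\|\cdot\|$ is Euclidean, $t_+=\max\{t,0\}$, and $\mathbf 1$ is the all-ones vector. A function is $L$-smooth if its gradient is $L$-Lipschitz. Hessians of such functions are understood almost everywhere. Constants in $O(\cdot)$ are absolute.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix also a smooth compactly supported function $\sigma$ with $\sigma(t)=t$ on $[-1,1]$.

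### 2.2. Algorithms and Overhead

We use the assumption of [1].

**Assumption.** Each $f_i$ is $L_i$-smooth, $h$ is $L_h$-smooth, and $\psi$ is $\lambda$-strongly convex, with minimizer $x^*$.

An algorithm knows these constants and starts at the origin. It repeatedly chooses a term and a point, and receives the value and gradient of that term at that point. Its choices may be adaptive and random, and no span condition is imposed. Let $N_i$ and $N_h$ count its queries to $f_i$ and $h$.

The algorithm is *accurate* if, on every instance, its output satisfies

$$\mathbb E\|x_{\rm out}-x^*\|^2\le\tfrac1{100}\|x^*\|^2 .$$

It has *overhead* $C\ge1$ if, in addition, $\mathbb EN_i\le C\omega_i$ for all $i$ and $\mathbb EN_h\le C\omega_h$ on every instance. Restarting such an algorithm gives linear convergence.

### 2.3. Smooth Maxima and Chains

For $\delta>0$ and a vector $a$, let

$$S_\delta(a)=\max\Big\{\langle\alpha,a\rangle-\tfrac\delta2\|\alpha\|^2:\ \alpha\ge0,\ \textstyle\sum_i\alpha_i=1\Big\}.$$

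This function is convex and $1/\delta$-smooth. Its gradient is the maximizer $\alpha_i=(a_i-t)_+/\delta$, where $t\ge\max_ia_i-\delta$. Hence

$$\max_ia_i-\delta/2\le S_\delta(a)\le\max_ia_i,$$

and $S_\delta$ is locally independent of every entry below $\max_ia_i-\delta$.

For $\rho\ge1$, define the *chain*

$$\Gamma_{T,\rho}(y)=\rho^2S_1\big(y_1/\rho-2,\ y_2/\rho-4,\ \dots,\ y_T/\rho-2T\big).$$

This is the function of Nemirovski and Yudin [2], smoothed in the manner of [14]. The next lemma follows directly from the properties of $S_1$.

**Lemma 2.1.** *The chain is convex, $1$-smooth and $\rho$-Lipschitz. Moreover:*

*(a) $\Gamma_{T,\rho}(-t\mathbf 1/\rho)\le-t$ for $t\ge0$.*

*(b) If $y_T=0$, then $\Gamma_{T,\rho}(y)\ge-\frac52\rho^2T$.*

*(c) Where $|y_i|<\frac14$ for all $i>k$, the chain does not depend on $y_{k+2},\dots,y_T$. If also one of the first $k$ arguments of $S_1$ is positive, it does not depend on $y_{k+1}$ either.*

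## 3. Lower Bound Analysis

The following is our main theorem.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. For every $n\ge1$ there are $\lambda,L_1,\dots,L_n,L_h$ with $\log_2\kappa\le n^2/c_0$ such that, in all sufficiently large dimensions, every accurate algorithm with*

$$\mathbb EN_i\le2^n\omega_i\quad(i=1,\dots,n)\quad\text{on every instance}$$

*has*

$$\mathbb EN_h\ge c_0\,1.05^n\,\omega_h\quad\text{on some instance.}$$

*This remains true if only instances with convex $f_1,\dots,f_n$ are admitted. It also remains true if only instances with convex $h$ are admitted.*

The construction is recursive. At each level the objective resembles $\max\{A,\ 2s+A',\ -s\}$, where $s$ is a scalar variable and $A,A'$ are rows of instances from the level below. To lower this function by $D$, one must lower $A$ by $D$ and $A'$ by $3D$. A query makes progress in both rows only near the ridge $A=2s+A'$.

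We cover the ridge with further pieces, called keys, and one term $f_j$ conceals them from the oracle of $h$. An algorithm that rarely queries $f_j$ can then use the ridge at only a few values of $s$. At a fixed $s$ both rows descend equally, so two thirds of $A'$ must be handled separately. This costs a constant factor at every level.

### 3.1. The Hard Function

Let $m=2^{O(n)}$ be a multiple of $100$, fixed in Section 3.3. Put

$$K=m^3,\qquad Q=6400\cdot5^n,\qquad\Lambda=QK,\qquad\gamma=40\cdot2^{n/2}.$$

For a large integer $T_0$ and $0\le j\le n$, put

$$D_j=3T_0(16\Lambda)^j,\qquad Z_j=T_0(18\Lambda)^j,\qquad T_j=T_0(17.9\Lambda)^j.$$

These will measure the decrease in value, the squared distance per unit of decrease, and the number of queries at level $j$. The symbol $O^*(\cdot)$ hides factors $2^{O(n^2)}$ that do not depend on $T_0$. A small $\varepsilon>0$ is chosen last. For $G\ge0$, let $H_G$ be the convex function with $H_G(0)=0$ whose derivative at $t$ is the projection of $t$ onto $[-\varepsilon,G+\varepsilon]$.

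**The tree.** Each node $v$ has a height $j$, a scale $\rho\ge1$, and a *base* $\beta_v$, which is an affine function of its ancestors' coordinates. It also has its own coordinates and some functions called *blocks*. The root has height $n$, scale $1$ and base $0$.

A leaf has height $0$, $T_0$ coordinates, and the single block $\beta_v+\Gamma_{T_0,\rho}$.

For a node of height $j\ge1$, put

$$u=\frac{\rho^2D_j}K=16Q\rho^2D_{j-1},\qquad\ell=\frac{\sqrt{Z_j}}{100\rho},\qquad G=\frac{m^2}\ell,\qquad\xi=\frac{u\ell}{\sqrt m}.$$

Its coordinates are:

- a *switch* $y_s$, for which we write $s=y_s/\ell$;
- *gates* $y_E$ for $0\le E<2m^2$, for which we write $t_E=-y_E/(u\ell)$;
- *keys* $y_{c,r}$ for integers $m<c\le2K$ and residues $r$ modulo $m$;
- $2^nZ_j$ *guard* coordinates.

Its children have height $j-1$ and form two ordered rows:

- the first row has scale $\rho$ and bases $\beta_v-i\rho^2D_{j-1}$, for $0\le i<16\Lambda$;
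- the second row has scale $4\rho$ and bases $\beta_v+2s-16i\rho^2D_{j-1}$, for $0\le i<3\Lambda$.

Its blocks are

$$\begin{aligned}
&\text{wall:}&&\beta_v-s,\\
&\text{guard:}&&\beta_v+3s+\Gamma_{2^nZ_j,\gamma\rho}(\text{guard coordinates}),\\
&\text{gate }E:&&\beta_v+s-mu(E+t_E),\\
&\text{key }(c,r):&&\beta_v+s-cu+Gy_{c,r}-P_{c,r},
\end{aligned}$$

where $P_{c,r}$ is defined next.

**The masks.** The *epoch* of $c$ is the integer $E$ with $Em<c\le(E+1)m$. The mask of key $(c,r)$ is

$$\theta_{c,r}=\Big[1-\chi\Big(\frac{\operatorname{dist}(s/u,\ r+m\mathbb Z)}{10}\Big)\Big]\ \chi(t_{E-1})\ \Big[1-\chi\Big(\sum_{E'\ge E+2}(10t_{E'}-3)_+^2\Big)\Big].\tag{3.1}$$

The last factor adapts the gating device of [15]. We have $0\le\theta_{c,r}\le1$, with gradient $O(1/(u\ell))$ and Hessian $O(1/(u\ell)^2)$.

If $t_{E-1}\ge\frac12$, the masks of all epochs up to $E-3$ vanish nearby. Therefore, near any point, the nonzero masks of a node belong to at most $3$ epochs and $21$ residues. In particular there are at most $63m$ of them.

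Define

$$P_{c,r}=H_G(y_{c,r}+G\theta_{c,r})-\tfrac12G^2\theta_{c,r}^2-H_0(y_{c,r}),\qquad\varphi_{c,r}=G\theta_{c,r}\,\xi\,\sigma(y_{c,r}/\xi).$$

We require $\varepsilon\le\min\{\frac14,G,\xi\}$ at every node. Then

$$P_{c,r}=\varphi_{c,r}=G\theta_{c,r}\,y_{c,r}\qquad\text{whenever }|y_{c,r}|\le\varepsilon.\tag{3.2}$$

Also, $P_{c,r}$ is nondecreasing in $y_{c,r}$ and tends to $-\varepsilon G\theta_{c,r}-\frac12G^2\theta_{c,r}^2$ at $-\infty$. Hence $P_{c,r}\ge-2G^2$ everywhere, and $P_{c,r}\le0$ when $y_{c,r}\le0$.

**The functions.** Add one more coordinate $y_\star$ and two *terminal blocks*, $-D_n+y_\star/\sqrt{Z_n}$ and $-2D_n$. Let $d_0$ be the total number of coordinates, and let $V(y)$ be the maximum of all blocks.

There are $O^*(1)$ blocks, each $O^*(1)$-Lipschitz. Choose $\delta=O^*(1)$ at least as large as the sum of their squared Lipschitz constants. We take $T_0>8\delta+24$. We also take $\varepsilon$ so small that changing every coordinate by at most $\varepsilon$ changes each block by at most $1$. Set

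$$\Psi=S_\delta(\text{all blocks})+\sum_{\text{all keys}}P_{c,r}+\sum_{i=1}^{d_0}H_0(y_i),$$

$$\Phi_j=\sum_{\text{keys at height }j}\varphi_{c,r}\quad(1\le j\le n),\qquad\Phi_0=\Psi-\tfrac12\|y\|^2-\sum_{j=1}^n\Phi_j.$$

Finally, let $\lambda=1/(20D_nZ_n)$ and $M_j=m^{11/2}/(D_jZ_j)$.

**Lemma 3.2.** *For a suitable $T_0=2^{O(n^2)}$ and all sufficiently small $\varepsilon$, the following hold.*

*(a) For $j\ge1$, $\Phi_j$ is $O(M_j)$-smooth, and $\sum_jM_j\le1$. The function $\Psi$ is $O(1)$-smooth, and $\Psi+\frac\lambda2\|y\|^2$ is convex.*

*(b) The minimizer $y^*$ of $\Psi+\lambda\|y\|^2$ satisfies $\|y^*\|^2\le10D_n^2Z_n$ and $y^*_\star\le-\frac12D_n\sqrt{Z_n}$.*

*Proof.* (a) Different nodes contribute to $\Phi_j$ through disjoint coordinates, so consider one node. At most $63m$ summands are nonzero near a point. The Hessian has three parts:

- the part in the keys is diagonal, with entries $O(G/\xi)$;
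- the mixed part has Frobenius norm $O(G\sqrt m/(u\ell))$;
- the part in the switch and gates has norm $O(mG\xi/(u\ell)^2)$.

Each bound is $O(m^{5/2}/(u\ell^2))$. This is $O(M_j)$, because $u\ell^2=D_jZ_j/(10^4K)$.

Next observe that

$$G=O^*(T_0^{-1/2}),\qquad\frac1{u\ell}=O^*(T_0^{-3/2}),\qquad M_j=O^*(T_0^{-2}),\qquad\frac1\lambda=O^*(T_0^2).$$

So $\sum_jM_j\le1$ for large $T_0$. The Hessian of $P_{c,r}$ consists of one diagonal entry in $[-1,1]$, at its own key, plus a matrix of norm $O^*(T_0^{-2})$. Thus every block is $O(1)$-smooth, and so is the sum of all $P_{c,r}$. The gradient of $S_\delta(\text{all blocks})$ is a convex combination of block gradients. By the choice of $\delta$, its Lipschitz constant exceeds the largest one among the blocks by at most $1$. Hence $\Psi$ is $O(1)$-smooth.

For convexity, write $S_\delta$ as a maximum over $\alpha$, and fix $\alpha$. All resulting summands of $\Psi$ are convex, except that each key contributes

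$$(1-\alpha_{c,r})\big[H_G(y_{c,r}+G\theta_{c,r})-\tfrac12G^2\theta_{c,r}^2\big]+\alpha_{c,r}H_0(y_{c,r}).$$

Since $H_G$ is convex and $2G$-Lipschitz, this becomes convex after adding $O(G^2/(u\ell)^2)\|y\|^2=O^*(T_0^{-4})\|y\|^2$. For large $T_0$ these corrections sum to at most $\frac\lambda2\|y\|^2$. A maximum of convex functions is convex, which proves (a).

(b) For each node $v$ we construct a vector $z_v$ on the coordinates of its subtree, with $\|z_v\|^2\le Z_j/\rho^2$. It has the following property: at $tz_v$ with $t\ge0$, every block of the subtree is at most $\beta_v-t$, if the terms $P_{c,r}$ are omitted.

For a leaf take $z_v=-\mathbf 1/\rho$. For an inner node, take:

- $\ell$ in the switch, $-2\ell/m$ in each gate, and $-2/G$ in each key;
- $-4/(\gamma\rho)$ in each guard coordinate;
- $z_w$ on each first-row child $w$, and $3z_w$ on each second-row child $w$.

The bound on the blocks follows from Lemma 2.1(a) and induction. Moreover,

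$$\rho^2\|z_v\|^2\le\frac{17Z_j}{10^4}+\frac{Z_j}{100}+\Big(16+\frac{27}{16}\Big)\Lambda Z_{j-1}\le Z_j.$$

Let $\bar y$ equal $2D_nz_{\rm root}$ on the tree, with $\bar y_\star=-D_n\sqrt{Z_n}$. Then $\lambda\|\bar y\|^2\le D_n/4$. For large $T_0$ and small $\varepsilon$, we have $\sum_{\rm keys}2G^2\le1$ and $\sum_iH_0(\bar y_i)\le1$. Therefore $\Psi(\bar y)\le-2D_n+2$, and $\Psi\ge V-\delta/2-1$ everywhere. It follows that

$$V(y^*)+\lambda\|y^*\|^2\le-\tfrac74D_n+3+\tfrac\delta2\le-\tfrac32D_n.$$

Bounding $V(y^*)$ from below by each terminal block gives the two claims. ∎

### 3.2. The Release of Coordinates

We now describe a process that records which coordinates a sequence of queries can reveal. Every node is *waiting*, *live* or *finished*. The root is initially live. A child is live when its parent is live and it is the first unfinished child in its row. Thus at most $2^{n-j}$ nodes of height $j$ are live at once. Coordinates start *unreleased*, and a switch is released when its node becomes live.

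Consider a query to $\Phi_j$ at $y$, where $0\le j\le n$. Let $\hat y$ be $y$ with all unreleased coordinates set to zero. In this subsection, blocks, masks, bases and $V$ are evaluated at $\hat y$ unless stated otherwise. A block is *exposed* if its value is at least $V-T_0/4$. The following rules are applied simultaneously.

- **R1.** Each live leaf with $V\le\beta_v+T_0$ releases its next coordinate. We say that the query *touches* this leaf and its ancestors.
- **R2.** Each live inner node releases its next guard coordinate. It also releases each gate whose block is exposed, and each key whose block is exposed and whose mask is less than $1$.
- **R3.** If $j\ge1$, each live node of height $j$ releases all keys with positive mask.

The statuses are then updated from the leaves upward. A live leaf *completes* when all its coordinates are released. A live inner node of height $i$ *expires* when its guard is fully released, or when it has been live during $K/10^4$ queries to $\Phi_i$. Otherwise it *completes* when all its children have completed or expired.

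When a node completes or expires, its whole subtree becomes finished and all coordinates of that subtree are released. We run the process only while the root is live.

**Lemma 3.3.** *Let $v$ be live at a query, with height $j$ and scale $\rho$.*

*(a) $V\ge\beta_v-\rho^2D_j+\rho^2T_0/2$.*

*(b) If the query touches $v$, then $V\le\beta_v+\rho^2QD_j$.*

*Moreover, no terminal block and no block of a waiting node is exposed.*

*Proof.* For a leaf, (a) is Lemma 2.1(b), and (b) follows from R1. We proceed by induction on the height.

If the first row has a live child, (a) follows from the bound for that child. Otherwise the second row has a live child, which gives $V\ge\beta_v+2s-3\rho^2D_j+8\rho^2T_0$. Adding twice the inequality $V\ge\beta_v-s$ proves (a).

If a first-row child is touched, (b) is immediate. If a second-row child is touched, then $V\le\beta_v+2s+u$. By Lemma 2.1(b), the guard gives

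$$V\ge\beta_v+3s-\tfrac52\gamma^2\rho^22^nZ_j\ge\beta_v+3s-\tfrac14\rho^2QD_j.$$

Eliminating $s$ yields $V\le\beta_v+3u+\frac12\rho^2QD_j$, which proves (b).

Every waiting node lies in the subtree of a waiting node $w$ that comes after a live node in the same row. All coordinates of that subtree vanish in $\hat y$, so its blocks are at most $\beta_w$. Part (a) for the live node gives $V\ge\beta_w+T_0/2$. Part (a) for the root handles the terminal blocks. ∎

Call a coordinate *hidden* if it is still unreleased after R1–R3.

**Lemma 3.4.** *Suppose that $|y_i|<\varepsilon$ for every coordinate that is unreleased before a query to $\Phi_j$ at $y$. Let $y'$ be $y$ with the hidden coordinates set to zero. Then $\Phi_j$ has the same value and gradient at $y$ and $y'$, and this gradient vanishes in the hidden coordinates.*

*Proof.* Let $\mathcal B$ be the set of points that agree with $y$ in the previously released coordinates and are smaller than $\varepsilon$ in absolute value in the others. It contains $y$, $y'$ and $\hat y$.

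On $\mathcal B$, unreleased gates satisfy $|t_E|<0.1$. By (3.1), masks of waiting nodes vanish near $\mathcal B$, and the other masks depend only on previously released coordinates. If a mask equals $0$ or $1$, its gradient is zero, since these are its extreme values.

Let $j\ge1$. By R3, every hidden key at height $j$ has mask $0$. Its summand therefore has zero value and gradient on $\mathcal B$. The other summands involve no hidden coordinate.

For $j=0$, write

$$\Phi_0=S_\delta(\text{all blocks})+\sum_{\rm keys}(P_{c,r}-\varphi_{c,r})+\sum_i\big(H_0(y_i)-\tfrac12y_i^2\big).$$

In both sums, the summands belonging to hidden coordinates vanish near $\mathcal B$, by (3.2) and the definition of $H_0$. The remaining summands involve no hidden coordinate.

Since $T_0/4-2>\delta$, only exposed blocks affect $S_\delta$ near $\mathcal B$. By Lemma 3.3 they belong to live or finished nodes, so their bases involve only released switches. Walls, exposed gates, and blocks of finished nodes involve no hidden coordinate. Three cases remain.

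- A guard, or a touched leaf, does not depend on hidden coordinates, by Lemma 2.1(c).
- An exposed live leaf that is not touched has a positive chain value at $\hat y$. So one of its released arguments is positive, and Lemma 2.1(c) applies again.
- An exposed hidden key has mask $1$, by R2. By (3.2), it enters its block through $G(1-\theta_{c,r})y_{c,r}$, which has zero value and gradient on $\mathcal B$. ∎

The next lemma is the central step. Call a query *double* for $v$ if it touches a child in each row of $v$.

**Lemma 3.5.** *For each inner node, at most $1.1\Lambda$ second-row children are ever touched by a double query.*

*Proof.* Measure all values relative to $\beta_v$ and in units of $u$, and write $s$ for $s/u$. While both rows have a live child, the bases of these children are $-a$ and $2s-b$. Here $a\in[0,K)$ and $b\in[0,3K)$ are nondecreasing in time, and $b$ moves in steps of $1/Q$. Put $p=(a+b)/2$ and $k=(b-a)/2$. Lemma 3.3(a) gives

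$$V\ge\max\{-a,\ 2s-b\}-1=s-p+|s-k|-1.\tag{3.3}$$

At a double query, Lemma 3.3(b) gives

$$V\le\min\{-a,\ 2s-b\}+1\le s-p+1.\tag{3.4}$$

Fix a double query. Put $c=\lceil p\rceil-2$, so that $p-2\le c<p-1$. Suppose that $c>m$. Let $E$ be the epoch of $c$, and let $r=\lfloor k\rfloor\bmod m$. The key $(c,r)$ was released earlier, since otherwise its block would equal $s-c$ and violate (3.4).

We claim that R2 did not release it. Suppose it did, at a query with data $s',p',k',V'$. Exposure gives $V'\le s'-c+1$. We check the three factors of (3.1) at that query.

1. By (3.3), $|s'-k'|\le p'-c+2\le4-(p-p')$. Since $a$ and $b$ are nondecreasing, $|k-k'|\le p-p'$. Hence $|s'-\lfloor k\rfloor|\le5$, and the first factor is $1$.
2. The block of gate $E-1$ satisfies $s'-m(E-1+t_{E-1})\le V'\le s'-Em$. Hence $t_{E-1}\ge1$, and the second factor is $1$.
3. While the key is unreleased, the block of an unreleased gate $E'\ge E+2$ lies at least $m$ below the block of the key. No such gate has been released, so the third factor is $1$.

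The mask was therefore $1$, contradicting R2. So the key was released by R3.

Let $\mathcal R_E$ be the set of residues of the keys of epoch $E$ released by R3. The node is subject to R3 at most $K/10^4$ times, so

$$\sum_E|\mathcal R_E|\le63K/10^4.$$

Select one double query for each second-row child that has one. The selected queries with $c\le m$ have $b\le2m+4$, so there are at most $(2m+5)Q$ of them.

Now consider the selected queries for which $c>m$ has epoch $E$. Among them $p$, and hence $k$, varies by less than $m$. Since $\lfloor k\rfloor\bmod m\in\mathcal R_E$, the integer $\lfloor k\rfloor$ takes at most $2|\mathcal R_E|$ values. All intervals $[b-a,\ b-a+1/Q]$ therefore lie in a set $I$ of measure at most $6|\mathcal R_E|$.

Let $g(t)$ be the measure of $I\cap(-\infty,t]$. This function is nondecreasing and $1$-Lipschitz. Between consecutive selected queries, $b$ grows by at least $1/Q$. Thus $g(b-a)$ grows by at least $1/Q$ minus the increase in $a$. The number of selected queries in this epoch is therefore at most

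$$1+Q\big(6|\mathcal R_E|+\Delta_E\big),$$

where $\Delta_E$ is the increase of $a$ between the first and last of them. Since $\sum_E\Delta_E\le K$ and $m\ge100$, the total is at most

$$Q\big(2m+5+2m^2+0.0378K+K\big)\le1.1QK=1.1\Lambda.\qquad∎$$

**Lemma 3.6.** *Suppose that $T$ queries have been made, of which $N_j$ were to $\Phi_j$. The root is still live if*

$$W:=2T+\frac{2^n10^4}K\sum_{j=1}^nN_jT_j<T_n.$$

*Proof.* Give each expired node of height $j$ a credit $T_j$. Let $\tau_v$ be the number of queries touching $v$, plus the total credit in its subtree. We show that $\tau_v\ge T_j$ whenever a node $v$ of height $j$ has completed or expired.

This is clear for leaves and expired nodes. For a completed inner node, take all first-row children and those second-row children never touched by a double query. By Lemma 3.5 there are at least $16\Lambda+1.9\Lambda$ of them. No query touches two of them, because each row has at most one live child. By induction, $\tau_v\ge17.9\Lambda T_{j-1}=T_j$.

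At most $2^{n-j}$ nodes of height $j$ are live at once. So at most $2^{n-j}T/(2^nZ_j)$ of them expire through their guard, and their total credit is at most $2^{-j}T$. At most $2^n10^4N_j/K$ expire for the other reason. Hence $\tau_{\rm root}\le W$, and the root cannot finish while $W<T_n$. ∎

### 3.3. Proof of Theorem 3.1

We use a random embedding, as in [9, 15]. Let $U\in\mathbb R^{d\times d_0}$ be a uniformly random matrix with orthonormal columns. For a large $R_0>4\|y^*\|$ independent of $d$, let $\zeta(x)=1-\chi(\|x\|/R_0)$. Define

$$\begin{aligned}
f_j(x)&=n\,\zeta(x)\,\Phi_j(U^\top x),\\
h(x)&=\zeta(x)\Big[\Phi_0(U^\top x)+\big(\tfrac12+\lambda\big)\|x\|^2\Big]+C_0\big(\|x\|-R_0/4\big)_+^2,
\end{aligned}\tag{3.5}$$

where $C_0$ is a large absolute constant.

*The instance satisfies the Assumption.* Each function multiplied by $\zeta$ in (3.5) is $M$-smooth, for an $M$ given by Lemma 3.2. For large $R_0$, its value and gradient on the ball of radius $R_0$ are bounded by $MR_0^2$ and $2MR_0$. Its product with $\zeta$ is therefore $O(M)$-smooth. So we may take

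$$L_j=c_1nM_j,\qquad L_h=c_1$$

for an absolute constant $c_1\ge1$. This gives $\kappa=O(1/\lambda)=2^{O(n^2)}$.

Where $\|x\|\le R_0/2$, we have, with $y=U^\top x$,

$$\psi(x)=\Psi(y)+\tfrac12\big(\|x\|^2-\|y\|^2\big)+\lambda\|x\|^2+C_0\big(\|x\|-R_0/4\big)_+^2.$$

Its Hessian is at least $\lambda I$ by Lemma 3.2. Elsewhere, the last term of $h$ has Hessian at least $C_0I$, which dominates the remaining $O(1)$-smooth part of $\psi$. Thus $\psi$ is $\lambda$-strongly convex, and $x^*=Uy^*$.

*The budgets.* Since $D_jZ_j=3T_0^2(288\Lambda^2)^j$ and $17.9/\sqrt{288}>1.05$,

$$\omega_j=O\big(Km^{-1/4}\,T_n/T_j\big),\qquad T_n=\Omega\big(1.05^n\omega_h\big).\tag{3.6}$$

Suppose that an accurate algorithm has $\mathbb EN_j\le2^n\omega_j$ and $\mathbb EN_h\le T_n/16$ on every instance. Regard queries to $h$ as queries to $\Phi_0$. Since $T_j\ge K$ for $j\ge1$, (3.6) gives

$$\mathbb EW\le T_n/8+O\big(n4^nm^{-1/4}\big)T_n.$$

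The implied constant is absolute, so we can fix $m=2^{O(n)}$ such that $\mathbb EW\le T_n/4$. With probability at least $3/4$, the algorithm then terminates with $W<T_n$.

*A simulated run.* Answers at points with $\|x\|\ge R_0$ do not depend on $U$, and we give them unchanged. For any other query, apply the release process at $y=U^\top x$. Answer using (3.5), with the columns of $U$ that belong to hidden coordinates replaced by zero. Stop before any query that would make $W\ge T_n$. By Lemma 3.6 the root remains live, and $y_\star$ is never released.

The rules read only $\hat y$. Hence the simulated history, including the choice of columns to release, is determined by the random seed and the columns already released. Conditional on these, each unreleased column $U_i$ is uniform on the unit sphere in their orthogonal complement. For the next query or output $x$, if $\|x\|<R_0$, then

$$\mathbb P\big(|\langle U_i,x\rangle|\ge\varepsilon\big)\le\frac{R_0^2}{\varepsilon^2(d-d_0)}.$$

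There are at most $T_n$ queries. For large $d$, a union bound shows that, with probability at least $3/4$, none of these events occurs. In that case Lemma 3.4 shows that the simulated and true runs agree until the simulation stops.

*The error.* With probability at least $1/2$, the true output therefore satisfies either $\|x_{\rm out}\|\ge R_0$ or $|\langle U_\star,x_{\rm out}\rangle|<\varepsilon$. In both cases Lemma 3.2(b) gives $\|x_{\rm out}-x^*\|\ge0.49D_n\sqrt{Z_n}$. Averaging over $U$ and the seed,

$$\mathbb E\|x_{\rm out}-x^*\|^2\ge0.12D_n^2Z_n>\tfrac1{100}\|x^*\|^2.$$

This contradicts accuracy for some $U$. Hence $\mathbb EN_h>T_n/16$ on some instance, and (3.6) gives the stated bound.

*The convex variants.* Add $\pm\frac{L_j}2\|x\|^2$ to every $f_j$ and $\mp\frac{L_F}2\|x\|^2$ to $h$. This changes neither $\psi$ nor the information in an answer, and it at most doubles the smoothness constants. With the upper signs, every $f_j$ is convex. With the lower signs, $F$ is concave, so $h=\psi-F$ is convex. ∎

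Theorem 3.1 applies to (1.2) with any step sizes, batch sizes and sampling probabilities. It also applies after adding momentum, variance reduction, or skipped evaluations of $\nabla h$. It concerns the separate counts, and hence problems whose terms have different evaluation costs. It does not assert an exponential loss in the unweighted total, for which accelerated gradient descent needs only $O(n\sqrt\kappa)$ queries.

## 4. The Roles of Convex and Nonconvex Terms

We now show that the form of the lower bound is correct and that nonconvexity is its cause. In this section the terms $f_1/n,\dots,f_n/n,h$ are denoted by $\phi_i$. Their smoothness constants, raised to $\lambda$ if necessary, are denoted by $M_i$. The counts (1.3) become $\sqrt{M_i/\lambda}$.

The next theorem nests the sliding step of [13]. It uses the acceleration of Monteiro and Svaiter [16] and the accumulative regularization of [17].

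**Theorem 4.1.** *Under the Assumption, there is a deterministic algorithm with overhead $10^{4(n+1)}$. For every integer $g\ge1$, there is also one with overhead $10^{4g}\sqrt{n+1}\,\kappa^{1/(2g)}$.*

*Proof.* Consider $J$ terms with $M_1\le\dots\le M_J$. We prove the following claim by downward induction on $j$.

*Let $\Phi$ be the sum of $\phi_j,\dots,\phi_J$ and a known quadratic. Suppose that $\Phi$ is $\mu$-strongly convex, with $\mu\le M_j$ and minimizer $x_\Phi$. From any $w$, one can find $x$ with*

$$\|\nabla\Phi(x)\|\le\tfrac\mu{10}\|w-x_\Phi\|,$$

*using at most $10^{4(i-j+1)}\sqrt{M_i/\mu}$ queries to $\phi_i$, for each $i\ge j$.*

For $j=J+1$, the quadratic is minimized exactly, with no restriction on $\mu$. For the induction step put $M=M_j$.

*One step.* Given $y$, apply the claim for $j+1$, starting from $y$, to the $M$-strongly convex function

$$\tilde\Phi(x)=\Phi(x)-\phi_j(x)+\langle\nabla\phi_j(y),x\rangle+M\|x-y\|^2.$$

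The result $x$ is within $\frac1{10}\|y-x_{\tilde\Phi}\|$ of $x_{\tilde\Phi}$. Hence $\|\nabla\tilde\Phi(x)\|\le\frac M9\|x-y\|$. With $v=\nabla\Phi(x)$, it follows that $\|v+2M(x-y)\|\le2M\|x-y\|$. Squaring, and then using $\langle v,x-x_\Phi\rangle\ge0$, gives

$$\|v\|^2\le4M\langle v,y-x\rangle,\qquad\|v\|\le4M\|y-x_\Phi\|.\tag{4.1}$$

A step, including the computation of $v$, uses at most $2\cdot10^{4(i-j)}\sqrt{M_i/M}$ queries to $\phi_i$.

*Reducing the distance.* Let $a_k=k/(4M)$, $A_k=k(k+1)/(8M)$ and $x_0=z_0=w$. Obtain $x_k,v_k$ by one step from $y_k=(A_{k-1}x_{k-1}+a_kz_{k-1})/A_k$, and put $z_k=z_{k-1}-a_kv_k$. Let $e_k=\Phi(x_k)-\Phi(x_\Phi)$. Convexity, (4.1) and $a_k^2/2\le A_k/(4M)$ yield

$$\begin{aligned}
A_ke_k-A_{k-1}e_{k-1}&\le A_k\langle v_k,x_k-y_k\rangle+a_k\langle v_k,z_{k-1}-x_\Phi\rangle\\
&\le\tfrac12\|z_{k-1}-x_\Phi\|^2-\tfrac12\|z_k-x_\Phi\|^2.
\end{aligned}$$

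Thus $\|x_k-x_\Phi\|^2\le8M\|w-x_\Phi\|^2/(\mu k^2)$. So $1501\sqrt{M/\mu}$ steps suffice to reduce the distance by the factor $\epsilon=1/500$.

*Reducing the gradient.* Put $\mu_t=4^t\mu$, and let $S$ be the least integer with $\mu_S>M$. Start with $\Phi^0=\Phi$ and $w_0=w$, and let $R=\|w-x_\Phi\|$. For $t<S$, obtain $w_{t+1}$ from $w_t$ by reducing the distance to the minimizer $x^t$ of $\Phi^t$ by the factor $\epsilon$. Then set

$$\Phi^{t+1}=\Phi^t+\tfrac{\mu_{t+1}-\mu_t}2\|\cdot-w_{t+1}\|^2.$$

The point $x^{t+1}$ is a proximal point of $\Phi^t$ at $w_{t+1}$. Firm nonexpansiveness gives

$$\|x^{t+1}-x^t\|^2+\|w_{t+1}-x^{t+1}\|^2\le\|w_{t+1}-x^t\|^2.$$

By induction, both $\|w_t-x^t\|$ and $\|x^t-x^{t-1}\|$ are at most $\epsilon^tR$ for $t\ge1$.

Take one final step on $\Phi^S$ from $w_S$, with result $x$. By (4.1), $\|\nabla\Phi^S(x)\|\le4\mu_S\epsilon^SR$. Therefore $\|x-x^S\|\le4\epsilon^SR$, and $\|x-w_t\|\le6\epsilon^tR$ for $1\le t\le S$. Consequently,

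$$\|\nabla\Phi(x)\|\le10\mu R\sum_{t\ge1}(4\epsilon)^t\le\tfrac1{10}\mu R.$$

At most $3003\sqrt{M/\mu}$ steps were used, which proves the claim.

Taking $j=1$, $\mu=\lambda$ and $J=n+1$ proves the first assertion. For the second, divide $[\lambda,\kappa\lambda]$ into $g$ intervals of ratio $\kappa^{1/g}$, and merge the terms whose constants lie in the same interval. A merged term has a smoothness bound at most $(n+1)\kappa^{1/g}$ times that of each member. Apply the claim with $J=g$. ∎

Let $C^*(n,\kappa)$ be the infimum of the overheads attainable in every dimension, for all constants with $(L_F+L_h)/\lambda\le\kappa$.

**Corollary 4.2.** *There is an absolute constant $c_2>0$ such that, for $n\ge1$, $\kappa\ge2$ and $t=\min\{n,\sqrt{\log_2\kappa}\}$,*

$$c_2\,2^{c_2t}\ \le\ C^*(n,\kappa)\ \le\ \sqrt n\;2^{t/c_2}.$$

*Proof.* For the upper bound, use the first part of Theorem 4.1 if $t=n$. Otherwise use the second part with $g=\lceil t\rceil$.

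For the lower bound, let $n'=\lfloor c't\rfloor$, with a small absolute constant $c'$. If $n'=0$, the bound follows from $C^*\ge1$. Otherwise Theorem 3.1 with $n'$ components gives condition number at most $\kappa/2$. Multiply these components by $n/n'$, and add $n-n'$ zero components with sufficiently small smoothness constants. The objective and the original counts (1.3) are unchanged. Hence the overhead is at least $\min\{2^{n'},c_01.05^{n'}\}$. ∎

For comparison we record what random sampling achieves with convex terms. The method is a variant of those in [7, 8], and we claim no novelty for it.

**Proposition 4.3.** *If the Assumption holds and $f_1,\dots,f_n,h$ are all convex, then a randomized algorithm has overhead $O(\log(2\kappa))$.*

*Proof.* Let $\mu=\lambda/20$, and let $\bar x$ minimize $\psi+\frac\mu2\|\cdot\|^2$. Then $\|\bar x\|\le\|x^*\|$ and $\|\bar x-x^*\|\le\|x^*\|/21$. Put

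$$\tau_i=\sqrt{\mu/M_i}\le1,\qquad\pi=\Big(\sum_i\tau_i^{-1}\Big)^{-1}.$$

Maintain points $x,w_i$, initially zero, and $v=\sum_i\nabla\phi_i(w_i)$. In each iteration, draw $i$ with probability $\pi/\tau_i$ and compute

$$\tilde x=\frac{x-\pi v/\mu}{1+\pi},\qquad w_i^+=\frac{w_i+\tau_i\tilde x}{1+\tau_i},\qquad x^+=\tilde x-\frac{\tau_i\Delta_i}{(1+2\pi)\mu},$$

where $\Delta_i=\nabla\phi_i(w_i^+)-\nabla\phi_i(w_i)$.

Let $e=\tilde x-\bar x$ and $\mathcal D_i(w)=\phi_i(w)-\phi_i(\bar x)-\langle\nabla\phi_i(\bar x),w-\bar x\rangle$. The updates and the standard inequality for smooth convex functions [3, Theorem 2.1.5] give

$$\begin{aligned}
(1+2\pi)\tfrac\mu2\|e\|^2&\le\tfrac\mu2\|x-\bar x\|^2-\pi\textstyle\sum_l\langle\nabla\mathcal D_l(w_l),e\rangle,\\
(1+2\pi)\tfrac\mu2\|x^+-\bar x\|^2&\le(1+2\pi)\tfrac\mu2\|e\|^2-\tau_i\langle\Delta_i,e\rangle+\|\Delta_i\|^2/(2M_i),\\
(1+\tau_i)\mathcal D_i(w_i^+)&\le\mathcal D_i(w_i)+\tau_i\langle\nabla\mathcal D_i(w_i)+\Delta_i,e\rangle-\|\Delta_i\|^2/(2M_i).
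\end{aligned}$$

Add these inequalities and average over $i$. The inner products cancel, so the quantity

$$(1+2\pi)\tfrac\mu2\|x-\bar x\|^2+\sum_i(1+\tau_i)\mathcal D_i(w_i)$$

contracts in expectation by the factor $1-\pi/2$. It is initially $O(\kappa\lambda\|x^*\|^2)$. After $O(\pi^{-1}\log(2\kappa))$ iterations we have $\mathbb E\|x-\bar x\|^2\le\|x^*\|^2/400$, so $x$ is accurate. Term $i$ receives $O(\tau_i^{-1}\log(2\kappa))$ queries in expectation. ∎

For the constants of Theorem 3.1, the overhead is therefore $O(n^2)$ when all terms are convex. It becomes $2^{\Omega(n)}$ as soon as $h$ alone may be nonconvex.

## 5. Conclusions

Can every term of (1.1) be charged only for its own smoothness? Under the assumption of [1], it cannot. In the worst case over dimensions and smoothness constants, the best overhead is $2^{\Theta(\min\{n,\sqrt{\log\kappa}\})}$ up to a factor $O(\sqrt n)$, for randomized and deterministic algorithms alike. The exponential growth that arises from nesting sliding methods is thus unavoidable when only the sum is convex.

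The exponential bases in Theorems 3.1 and 4.1 are far apart, and we have not optimized either. The lower bound is proved for a fixed reduction of the error, with widely spread smoothness constants and very high dimension. It remains open to find the best base, to determine whether it depends on randomization, and to decide whether the same factor must multiply $\log(1/\epsilon)$ as the target accuracy $\epsilon$ tends to zero.
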